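# Non-Minimal Boundaries and the Cost of Online Inference in Mixed Stochastic/Deterministic Dynamic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartels and Bilmes score a triangulation by a state space that does not charge for a deterministic variable whose parents are present. This score bounds the cost of junction tree inference from above. We show that in dynamic models it also yields lower bounds for all algorithms. Let $\beta$ be the least state space of a set of variables, not necessarily minimal, that separates the past from the future. We compute $\beta$ with one minimum-cost flow and give an online algorithm that stores $O(\beta)$ table entries.

We then prove a worst-case converse for every template that is connected and in which each deterministic variable has a recurring stochastic ancestor. If tables may vary with time, any randomized online algorithm that approximates the likelihood within any factor needs $\Omega(\beta)$ bits, with a constant depending only on the graph. If all cardinalities are at least four, it needs $\Omega(\sqrt\beta)$ bits with an absolute constant.

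We also treat time-invariant models on a fixed such graph with no barren variables, six-valued observations and hidden cardinality $q$, so that $\beta=q^k$. Here the memory bound holds up to a polylogarithmic factor. Under the Strong Exponential Time Hypothesis, the exponent of $q$ in the best running time after polynomial preprocessing lies between $k$ and $2k$.

## 1 INTRODUCTION

Dynamic Bayesian networks often contain many deterministic variables, which represent counters, dictionary look-ups and constraints. The standard inference methods sweep forward in time and keep a table over an *interface*, a set of variables separating the past from the future [11, 6, 17]. The interface need not follow a frame border, and Bilmes and Bartels give an exponential-time search for a good one [4]. Without determinism, finding a smallest interface is a minimum vertex cut problem [3].

With determinism, a larger set of variables can be cheaper than a smaller one. Bartels and Bilmes [2] use this fact to show that optimal triangulations may be non-minimal. Their measure of cost is the following.

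**Definition 1.** *A member of a finite set $C$ of variables is **free** in $C$ if it is stochastic or has a parent outside $C$. The **state space** $S(C)$ is the product of the cardinalities of the free members of $C$.*

They present this measure only as an upper bound, since zero compression, constraint propagation and value-specific search may all do better. They also report that their gains on real dynamic networks are limited by the cliques formed where the network is partitioned in time. This raises two questions. Is the cost of the interface a property of the inference problem, or only of junction trees? If it belongs to the problem, does Definition 1 give the correct discount for determinism?

Earlier work does not settle either question. Functional treewidth [22] and causal treewidth [7] give further upper bounds. Boyen and Koller observe that the variables of a dynamic model become correlated over time [5], but correlation does not rule out a short encoding of the belief state. The lower bounds of [15, 12] apply to arbitrary graph structures, but they are conditional, they lose a logarithmic factor in the exponent, and they do not account for variables that are required to be deterministic. The bounds of [14] have exact exponents, but only for graphs built by the reduction.

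We answer both questions for all templates that are *connected* and *grounded* (Section 2). Let $\beta$ be the least state space of an interface. Section 3 computes $\beta$ and attains it with an online algorithm. Section 5 shows that, for a fixed graph with time-varying tables, no online algorithm improves on this memory by more than a logarithmic factor. The bound is unconditional and covers approximate and randomized methods. It is also close for small cardinalities: if all hidden variables have five values and $\beta=5^k$, then $\Omega(4^k)$ bits are needed, with an absolute constant. Section 5.1 gives memory bounds and conditional time bounds for time-invariant models with large cardinalities and no barren variables. All lower bounds are worst case over tables and evidence.

The main obstacle is that disjoint paths through a mixed graph need not carry independent information. Section 4 replaces paths by a system of linear equations obtained from the dual of the interface problem.

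## 2 BACKGROUND

A **template** has $n$ variables, each **hidden** or **observed**. A hidden variable $v$ is stochastic or deterministic and has cardinality $|v|\ge2$. An observed variable is stochastic, has at least one parent, and has no children. Parents lie in the same frame or the previous one, and the arcs within a frame are acyclic. The **graph** of a template is all of this data except the cardinalities. The **unrolling** has a copy $v_t$ of each variable for every integer $t$.

Each variable defines one **scope**, a set of hidden variables. For a hidden variable this is its **family**, consisting of itself and its parents. For an observed variable it is the set of parents. The copy $e_t$ of a scope **belongs** to frame $t$ and lies within frames $t-1$ and $t$. A **chain** is a sequence of hidden variables in which consecutive members share a scope.

A template is **connected** if any two hidden variables of the unrolling are joined by a chain. It is **grounded** if every deterministic variable of the unrolling has a stochastic ancestor.

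A **time-varying model** gives each hidden variable a table for frame $0$, and gives each scope a finite list of nonnegative rational tables. A table for the family of a deterministic variable has at most one nonzero entry per configuration of the parents. The **evidence** names one table for each scope in each of the frames $1,\dots,T$. The **likelihood** is the product of the tables of frames $0,\dots,T$, summed over the hidden variables. This setting covers observed inputs and virtual evidence. We write $\|\theta\|$ for the bit length of the model, with all tables listed explicitly.

A **time-invariant model** is the usual special case. Each variable has one conditional probability table or function, used in every frame $t\ge1$, and the evidence consists of the values of the observed variables.

A **$p$-pass algorithm** reads the evidence $p$ times in frame order, and is **online** if $p=1$. The model is read-only and is not counted as memory. A randomized algorithm may err with probability $1/3$. Our lower bounds are for deciding whether the likelihood is zero. They therefore apply to approximating the likelihood or the Viterbi score within any finite factor. We use the following theorem in the manner of [1].

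**Theorem 2.** *Suppose two parties hold subsets $X$ and $Y$ of a set of size $u$. Any randomized protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ communicates $\Omega(u)$ bits [10, 18].*

The **Strong Exponential Time Hypothesis** (SETH) states that for every $\epsilon>0$ there is a $j$ such that $j$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$ [8].

## 3 OPTIMAL BOUNDARIES

**Definition 3.** *A **boundary** is a pair $(L,R)$ of sets of hidden variables of the unrolling such that every scope is contained in $L$ or in $R$, all sufficiently early frames lie in $L\setminus R$, and all sufficiently late frames lie in $R\setminus L$. Its **interface** is $L\cap R$. The **boundary state space** $\beta$ is the minimum of $S(L\cap R)$ over all boundaries.*

If all hidden cardinalities equal $q$, then $\beta=q^k$ for an integer $k$ that depends only on the graph. In a connected, grounded template every interface has a free member, so $k\ge1$.

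It is essential that the interface need not be a minimal separator. Let $w_t$ be stochastic with no parents, and let $D_t$ be a set of $m$ deterministic children of $w_t$. Give all of these cardinality $q$, and give each pair in $D_{t-1}\cup D_t$ an observed child. The moral graph is already triangulated. Its separators $D_t$ have state space $q^m$, and it has $m$ disjoint paths from the past to the future. Nevertheless $\beta=S(D_t\cup\{w_t\})=q$.

To compute $\beta$, call $(v,e,\lambda)$ an **incidence** if $v_{t-\lambda}\in e_t$, where $\lambda\in\{0,1\}$. Give each hidden variable a weight $a_v\ge0$. Put $d_e=a_v$ if $e$ is the family of a deterministic variable $v$, and $d_e=0$ otherwise. Consider the linear program

$$
\begin{aligned}
\text{minimize}\quad&\sum_v a_v(\ell_v-r_v)-\sum_e d_e(\ell_e-r_e)\\
\text{subject to}\quad&\ell_v\ge \ell_e-\lambda,\quad r_v\le r_e-\lambda&&\text{for each incidence }(v,e,\lambda),\\
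&r_e\le\ell_e&&\text{for each scope }e.
\end{aligned}\tag{P}
$$

The first sum charges for each variable of the interface, and the second refunds those whose families lie inside it. The program resembles register minimization by retiming [13], with two offsets for each node. Proofs of all theorems are in the Appendix.

**Theorem 4.** *The value of (P) is the minimum, over all boundaries, of the total weight of the free variables of the interface. There is an optimal solution with entries in $\{0,\dots,4n-1\}$, and for it*

$$L=\{v_t:t\le\ell_v\},\qquad R=\{v_t:t>r_v\}$$

*is an optimal boundary. In particular, with $a_v=\log|v|$, one minimum-cost flow computation on at most $4n$ nodes gives $\beta$ and a boundary attaining it.*

Let $(L_t,R_t)$ be this boundary shifted forward by $t$ frames, and put $Z_t=L_t\cap R_t$ and $C_t=R_t\cap L_{t+1}$. Completing the sets $C_t$ gives a triangulation, usually non-minimal, whose junction tree is a path with separators $Z_t$. Algorithm 1 is the hybrid scheme of [2] on this triangulation. It stores separators and searches within cliques. If $T<4n$ we sum directly instead.

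**Algorithm 1** onlineLikelihood

1. Compute the forward table $\alpha_0$ on $Z_0$ by enumeration.
2. For $t=0,\dots,T-4n-1$, start with an empty table $\alpha_{t+1}$ and enumerate the assignments to $C_t$. For each one, multiply its entry of $\alpha_t$ by the tables of the scopes contained in $L_{t+1}$ but not in $L_t$. If the product is nonzero, add it to the matching entry of $\alpha_{t+1}$. Discard $\alpha_t$ when the enumeration ends.
3. Sum over the last interface and the remaining variables by enumeration.

**Theorem 5.** *For every template and model, Algorithm 1 computes the likelihood online. It stores two tables of at most $\beta$ entries each, together with the evidence and one assignment for $O(n)$ frames. For a fixed graph it achieves relative error $\delta\in(0,1)$ using $O(\beta\log(T\|\theta\|/\delta))$ bits.*

## 4 CARRYING INFORMATION THROUGH TIME

For a converse we need about $\beta$ histories that the network can keep apart indefinitely. In a purely stochastic graph, values can be copied along disjoint paths. The example of Section 3 shows that this fails for mixed graphs. The next theorem shows that linear equations achieve the full value of (P).

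**Theorem 6.** *Let the weights $a_v$ be nonnegative integers, let $N=\sum_v a_v$, and let $K$ be the value of (P). Let $\mathbb F$ be a finite field with at least three elements, and let $v_t$ take values in $\mathbb F^{a_v}$. There is a system of homogeneous linear equations, the same in every frame and each confined to one scope, with the following properties. Write $\mathcal S$ for its space of solutions on the unrolling.*

*(a) Some of the equations on the family of each deterministic variable express that variable as a function of its parents.*

*(b) $\dim\mathcal S\ge K$.*

*(c) Two members of $\mathcal S$ that agree on one frame are equal.*

*(d) A solution on frames $t_1,\dots,t_2$ agrees with some member of $\mathcal S$ on frames $t_1+N,\dots,t_2-N$.*

We call the members of $\mathcal S$ **trajectories**, and the coordinates of a value its **digits**.

An optimal dual solution of (P) says how many equations to place on each scope. It also supplies two perfect matchings between equations and digits whose total delays differ by $K$. The proof combines this observation with three known tools: the relation between matchings and degrees of determinants [16], the description of linear systems by polynomial matrices [21], and the successive choice of coefficients used in network coding [9].

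## 5 LOWER BOUNDS FOR ALL ALGORITHMS

We reserve one value of each variable as a marker and use the others to carry a trajectory. At chosen times, the evidence allows a connected set of variables to show the marker together. When they do, the network jumps from one specified trajectory to another. In this way the evidence can write an arbitrary set of trajectories into the belief state and query it later.

**Theorem 7.** *Let a template be connected and grounded, and let $\mathbb F$ be a finite field with at least three elements. Replace each hidden cardinality $|v|$ by the largest power of $|\mathbb F|$ that is at most $|v|-1$, and let $\beta'$ be the resulting boundary state space. The original template has a time-varying model with $0/1$ tables on which every randomized $p$-pass algorithm for deciding whether the likelihood is zero needs at least $c(\beta'-2)/p$ bits. Here $c>0$ is an absolute constant, and evidence of length $O(n\beta')$ suffices.*

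**Corollary 8.** *For connected, grounded templates and time-varying models, the worst-case memory of any online algorithm for this problem is:*

*(a) $\Omega(\beta)$ for a fixed graph and arbitrary cardinalities, as $\beta\to\infty$;*

*(b) $\Omega(\sqrt\beta)$, with an absolute constant, if all hidden cardinalities are at least four;*

*(c) $\Omega((q-1)^k)$, with an absolute constant, if all hidden cardinalities equal $q$ and $q-1\ge3$ is a prime power.*

Part (a) matches Theorem 5 up to the length of one table entry. Thus no combination of zero compression, constraint propagation, dynamic variable ordering and sampling lowers the worst-case memory by more than that factor.

### 5.1 TIME-INVARIANT MODELS

The model of Theorem 7 changes its tables from frame to frame. When cardinalities are large, the network can instead carry its own clock and take instructions from the observations. A hidden variable is **barren** if it has no observed descendant. Such variables do not affect the likelihood of a time-invariant model.

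In the next two theorems the graph is fixed, connected and grounded, and has no barren variables. Observed variables have six values, hidden variables have $q$ values, and $\beta=q^k$. Constants may depend on the graph.

**Theorem 9.** *For all large $q$ there are a time-invariant model and an integer $b$, with $\Omega(q^k/\log^{2k}q)\le2^b\le q^k$, for which the following holds. Any list of $m\ge1$ clauses over $b$ Boolean variables, each clause having $b$ literals with repetition allowed, can be encoded as evidence of length $m\,(\log q)^{O(1)}$ that has positive probability exactly when the clauses are simultaneously satisfiable.*

*The evidence consists of a fixed prefix, $m$ pieces of equal length, and a fixed suffix. The $i$th piece depends only on $i$ and the $i$th clause. The model can be computed in time $q^{O(1)}$ and the evidence in time $(m\log q)^{O(1)}$.*

**Theorem 10.** *For time-invariant models on such a graph:*

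*(a) Every randomized $p$-pass algorithm that decides whether the likelihood is zero needs $\Omega(q^k/(p\log^{2k}q))$ bits in the worst case.*

*(b) Under SETH, there is no $\epsilon>0$ for which an algorithm decides this in time $q^{k-\epsilon}T^{O(1)}$. This holds even with random access to the evidence and $q^{O(1)}$ time to preprocess the model.*

*(c) After $q^{O(1)}$ arithmetic operations of preprocessing, the likelihood can be computed with $O(q^{2k}T)$ arithmetic operations.*

Carrying a truth assignment along a graph and testing the clauses in turn is the method of [14]. In Theorem 9 the graph and its deterministic variables are given in advance.

### 5.2 THE ROLE OF THE HYPOTHESES

Neither connectedness nor groundedness can be dropped. A collection of $m$ independent hidden Markov models has $\beta=q^m$, yet $mq$ numbers suffice.

For groundedness, take $m$ deterministic variables, each with its previous copy as its only parent, and give each pair an observed child. This template is connected and has $\beta=q^m$. However, all evidence can be accumulated in pairwise tables over the initial values, using $O(m^2q^2)$ numbers.

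Corollary 8(b) also needs some condition on cardinalities. Take $m$ binary stochastic Markov chains with an observed child for each pair, so that $\beta=2^m$. Every scope has two members, and a projection of a 2-CNF formula is again a 2-CNF formula. The possible values of a frame can therefore be stored in $O(m^2)$ bits, which is enough to decide whether the likelihood is zero.

## 6 CONCLUSION

For a fixed connected, grounded graph with time-varying tables, the state space of the best non-minimal boundary is the worst-case memory cost of online inference, up to a logarithmic factor. This boundary can be found by a minimum-cost flow, and the flow itself supplies the hard instances. Under the conditions of Section 5.1, the same quantity gives the memory exponent of time-invariant models and, assuming SETH, their time exponent within a factor of two.

We do not determine the exact time exponent. The bounds also do not apply to average prediction error on evidence drawn from the model, for which a short window of observations is known to suffice [20]. Templates with random quantities that are fixed at the start and then evolve deterministically remain to be characterized.

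## A APPENDIX

*Proof of Theorem 4.* Take an integer solution of (P) and define $L$ and $R$ as in the statement. The constraints give $e_t\subseteq L$ for $t\le\ell_e$ and $e_t\subseteq R$ for $t>r_e$. Since $r_e\le\ell_e$, the pair is a boundary. Its interface contains $\ell_v-r_v$ copies of $v$. If $v$ is deterministic with family $e$, at least $\ell_e-r_e$ of these copies are not free. The weight of the free variables is therefore at most the objective.

Conversely, let $(L,R)$ be any boundary. For a set $X$ of integers that contains all sufficiently small integers and no sufficiently large ones, put

$$\langle X\rangle=|\{t>0:t\in X\}|-|\{t\le0:t\notin X\}|.$$

Then $\langle X-\lambda\rangle=\langle X\rangle-\lambda$, and $\langle X\rangle-\langle Y\rangle=|X\setminus Y|$ whenever $Y\subseteq X$. Define

$$\ell_v=\langle\{t:v_t\in L\}\rangle,\qquad r_v=\langle\{t:v_t\notin R\}\rangle,$$
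$$\ell_e=\langle\{t:e_t\subseteq L\}\rangle,\qquad r_e=\langle\{t:e_t\not\subseteq R\}\rangle.$$

Each constraint of (P) follows from an inclusion between two of these sets, after a shift by $\lambda$ where appropriate. The differences $\ell_v-r_v$ and $\ell_e-r_e$ count the copies of $v$ and of $e$ inside the interface. The objective thus equals the weight of the free variables.

The dual of (P) has variables $f_i,g_i\ge0$ for each incidence $i$, whose delay we denote by $\lambda_i$:

$$
\begin{aligned}
\text{maximize}\quad&\sum_i\lambda_i(g_i-f_i)\\
\text{subject to}\quad&\sum_{i\text{ at }v}f_i=\sum_{i\text{ at }v}g_i=a_v&&\text{for each }v,\\
&\sum_{i\text{ at }e}f_i=\sum_{i\text{ at }e}g_i\ge d_e&&\text{for each }e.
\end{aligned}\tag{D}
$$

Program (P) is feasible because boundaries exist. Program (D) is feasible: put $f_i=g_i=a_v$ on the incidence of $v$ with its own family at delay zero, and zero elsewhere. Every constraint of (P) bounds a difference of two unknowns. Hence its matrix is totally unimodular, and (D) is a minimum-cost flow problem with one node for each of the at most $4n$ unknowns. It follows that (P) has an integer optimum, and that (D) has one when the weights are integers [19].

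Suppose two consecutive distinct values in an integer optimum of (P) differ by at least two. All constants in the constraints have absolute value at most one, so moving all values above the gap up or down by one preserves feasibility. By optimality, neither move changes the objective. Close all such gaps, and then translate the least value to zero. $\square$

*Proof of Theorem 5.* For $0\le t\le T-4n$, the set $L_t$ contains frame $0$ and lies before frame $T$, while $R_t$ lies after frame $0$. Define $\alpha_t$ as the product of the tables of frame $0$ and of all later scopes contained in $L_t$, summed over the variables outside $Z_t$.

A scope not contained in $L_t$ is contained in $R_t$, so it contains no summed variable. Moreover, $L_{t+1}$ is the disjoint union of $L_t\setminus R_t$ and $C_t$, and $C_t$ contains $Z_t$ and $Z_{t+1}$. These facts justify steps 2 and 3.

The family of each non-free variable of $Z_t$ lies in $Z_t$, so its table is a factor of $\alpha_t$. Taking these variables in topological order shows that each assignment to the free variables has at most one extension on which $\alpha_t$ is nonzero. There are thus at most $\beta$ entries to store. Each enumeration involves $O(n)$ consecutive frames.

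For a fixed graph, an assignment to these frames and their evidence takes $O(\log\|\theta\|)$ bits. The algorithm performs $T\|\theta\|^{O(1)}$ additions and multiplications of nonnegative numbers, and each rounding affects a given term of the likelihood at most once. Mantissas of $O(\log(T\|\theta\|/\delta))$ bits therefore give relative error $\delta$. Exponents need $O(\log(T\|\theta\|))$ bits. $\square$

*Proof of Theorem 6.* Let $(f,g)$ be an integer optimum of (D). Place $m_e=\sum_{i\text{ at }e}f_i$ equations on scope $e$, for a total of $N$ per frame. Give each equation a separate indeterminate coefficient for each digit of each member of its scope. Writing $s_t\in\mathbb F^N$ for the digits of frame $t$, the system is

$$M_0s_t+M_1s_{t-1}=0 .$$

Put $M(z)=M_0+zM_1$. The constraints of (D) allow us to choose a bijection between rows and columns that uses incidence $i$ exactly $f_i$ times. It contributes a monomial to the coefficient $P_1$ of $z^{\sum\lambda_if_i}$ in $\det M(z)$. This monomial determines the bijection and the delays, so it cannot cancel, and $P_1\ne0$. In the same way, the coefficient $P_2$ of $z^{\sum\lambda_ig_i}$ is nonzero. The two exponents differ by $K$.

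The family of a deterministic variable $v$ has at least $a_v$ equations. Take the determinant of the coefficients of the digits of $v_t$ in the first $a_v$ of them. Let $P_3\neq0$ be the product of these determinants over all deterministic $v$.

Each of $P_1,P_2,P_3$ is either homogeneous linear in the coefficients of a given equation or independent of them. Assign values to the coefficients one equation at a time. The choices that would make a particular $P_j$ identically zero form a proper subspace or are absent. Since $|\mathbb F|\ge3$, three proper subspaces cannot cover a vector space. We can therefore finish with all three values nonzero. Now $P_3\ne0$ gives (a).

Call the difference between the highest and lowest exponents of a nonzero polynomial its *spread*. Spreads add under multiplication, and $\det M(z)$ has spread at least $K$. Let $z$ act on two-way infinite sequences as delay by one frame, so that $\mathcal S$ is the kernel of $M(z)$. The kernel of a nonzero scalar polynomial has dimension equal to its spread, because its recurrence can be solved in both directions. By the Smith normal form over $\mathbb F[z]$, the matrix $M(z)$ is a diagonal matrix multiplied on each side by a matrix with a polynomial inverse. Hence $\dim\mathcal S$ equals the spread of $\det M(z)$. This proves (b).

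Multiplying by the adjugate shows that $\det M(z)$ annihilates each coordinate of a trajectory. A trajectory that vanishes on a half-line of frames is therefore zero. Now suppose $s\in\mathcal S$ vanishes on frame $t$. Replacing everything before $t$ by zero gives another trajectory, and so does replacing everything after $t$. Both must be zero, so $s=0$. This proves (c).

Let $V_j$ be the space of vectors that can be continued forward for $j$ frames. These spaces decrease, and $V_{j+1}$ is determined by $V_j$, so $V_N=V_{N+1}$. Every vector in $V_N$ can thus be continued forever. The same holds backward. For (d), keep the solution on frames $t_1+N,\dots,t_2-N$ and continue it in both directions. $\square$

**Lemma 11.** *In a connected template, any two hidden variables in frames $t_1,\dots,t_2$ are joined by a chain whose scopes belong to frames $t_1-n+1,\dots,t_2+n$.*

*Proof.* Partition the hidden variables of frame $0$ according to connection through scopes belonging to frames $1,\dots,j$. The partition for $j+1$ is at least as coarse as the partition for $j$. It is also determined by the partition for $j$, shifted to frame $1$. The sequence is therefore constant from $j=n-1$ on. The same argument applies to scopes belonging to frames $-j+1,\dots,0$.

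A chain can pass between scopes of positive and nonpositive frames only at a variable of frame $0$. This proves the claim for a single frame. Finally, connectedness implies that some scope meets both frames $t$ and $t+1$, for every $t$. $\square$

In a grounded template, choose for each deterministic variable an incoming arc on a shortest directed path from a stochastic variable. We call the corresponding parent its **guide**. Following guides reaches a stochastic variable in fewer than $n$ steps.

*Proof of Theorem 7.* Let $|\mathbb F|^{a_v}$ be the rounded cardinality of $v$. Use the values $\mathbb F^{a_v}\cup\{*\}$ for $v$, and give weight zero to any others. By Theorems 4 and 6 there are at least $\beta'$ trajectories. We may assume $\beta'\ge3$.

The *plain* table of a scope gives weight one to the assignments that contain no $*$ and satisfy its equations, and weight zero to the rest. Plain tables respect determinism by Theorem 6(a). In frame $0$, every value in $\mathbb F^{a_v}$ has weight one.

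*Jumps.* Fix a frame $t$. Form a set $B$ by taking all hidden variables of frame $t$, adding the chains that join them according to Lemma 11, and closing under guides. Then $B$ is connected by chains within itself and lies in frames $t-2n,\dots,t+n$.

For trajectories $s$ and $s'$, let $J$ be the assignment that equals $*$ on $B$. Outside $B$, let it equal $s$ before frame $t$ and $s'$ after frame $t$. An *optional jump* from $s$ to $s'$ modifies the plain table of each scope meeting $B$ by also allowing the restriction of $J$. A *forced jump* allows only the restriction of $J$ on these scopes.

These tables respect determinism. If the family of a deterministic variable meets $B$, then one of its parents is in $B$, because $B$ is closed under guides. The added assignment thus has a parent configuration containing $*$, which no plain assignment has.

Consider an assignment of nonzero weight. If one variable of $B$ equals $*$, then every scope containing that variable agrees with $J$. By connectedness, every scope meeting $B$ then agrees with $J$, and we say that the jump *fires*. Otherwise all these scopes satisfy their plain tables.

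Place jumps only at positive multiples of $3n+2$, so that the scopes they modify belong to disjoint sets of frames. Use plain tables everywhere else. Suppose a jump to $s'$ fires at frame $t$, and the next jump to fire is a jump from $s''$ at frame $t'$. We claim that $s'=s''$.

To see this, overwrite the first set $B$ and all frames up to $t$ with $s'$. Overwrite the second set $B$ and all frames from $t'$ on with $s''$. A scope meeting an overwritten variable now agrees entirely with $s'$ or entirely with $s''$. Every other scope is unchanged and satisfies its equations. The result is a trajectory that shares one frame with $s'$ and another with $s''$. The claim follows from Theorem 6(c).

*The reduction.* Choose distinct trajectories $s^{\rm in}$ and $s^{\rm out}$, and a set $U$ of $\beta'-2$ others. Given $X,Y\subseteq U$, fill successive jump positions as follows.

1. Place a forced jump from $s^{\rm in}$ to itself.
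2. For each $s\in U$, place an optional jump from $s^{\rm in}$ to $s$ if $s\in X$, and leave the position plain otherwise.
3. For each $s\in U$, place an optional jump from $s$ to $s^{\rm out}$ if $s\in Y$, and leave the position plain otherwise.
4. Place a forced jump from $s^{\rm out}$ to itself, and stop $n+1$ frames later.

The model lists every table that can arise in this way, so it does not depend on $X$ or $Y$. If $s\in X\cap Y$, following $s^{\rm in}$, then $s$, then $s^{\rm out}$ gives an assignment of weight one. Conversely, by the claim, the jumps that fire in an assignment of nonzero weight lead from $s^{\rm in}$ to $s^{\rm out}$. This is possible only through a member of $X\cap Y$.

The evidence for parts 1 and 2 depends only on $X$, and the rest depends only on $Y$. Two parties can therefore simulate $p$ passes by exchanging the algorithm's memory fewer than $2p$ times. Theorem 2 gives the bound. $\square$

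*Proof of Corollary 8.* Take $|\mathbb F|=3$. Each rounded cardinality is at least $|v|/3$. By Theorem 4, some optimal interface for the rounded cardinalities has at most $4n^2$ variables. Hence $\beta'\ge\beta/3^{4n^2}$, which gives (a).

If $|v|\ge4$, the rounded cardinality is at least $\max(3,|v|/3)\ge\sqrt{|v|}$. Hence $\beta'\ge\max(3,\sqrt\beta)$, which gives (b). For (c), take $|\mathbb F|=q-1$. $\square$

*Proof of Theorem 9.* Let $a$ be the largest integer with $800n^3a^2\,4^a\le q$, so that $4^a=\Omega(q/\log^2q)$. Apply Theorem 6 over $\mathbb F_4$ with unit weights, and take $a$ independent copies of the resulting system. Each variable then has $a$ digits, and a frame has $N\le an$ digits. Properties (a)–(d) hold with $K=ak$.

Regard a frame as $2N$ bits, and regard $\mathcal S$ as a vector space over $\mathbb F_2$. Put $b=2ak$. The dimension of $\mathcal S$ lies between $b$ and $2N$. Fix independent linear functionals $\varphi_1,\dots,\varphi_b$ on $\mathcal S$ to serve as the Boolean variables.

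*The schedule.* Put $\Delta=4n$. *Step* $j$ reads one bit of frame $j\Delta$. A *round* consists of $4N^2$ steps, and so lasts $\Pi=16nN^2$ frames. Within a round, each of the $2N$ bit positions is read in $2N$ consecutive steps.

The bits read in any one round span the dual of $\mathcal S$. Indeed, let $A$ be the invertible map on the dual induced by a shift of $\Delta$ frames, and let $h$ be a bit of frame $0$. The span of $2N$ consecutive functionals $A^jh$ is invariant under $A$ by the Cayley–Hamilton theorem. It is therefore invariant under $A^{-1}$, and so contains $h$. The bits of frame $0$ span the dual by Theorem 6(c).

*The controller.* At step $j$ a controller has a state $\gamma_j\in\mathbb F_2^2\cup\{\top\}$. In a state $(c,\xi)$, the component $c$ is an accumulator and $\xi$ is the bit being read. One of five instructions determines the next state, apart from its read bit:

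| Instruction | From $(c,\xi)$ | From $\top$ |
|---|---|---|
| skip | accumulator $c$ | $\top$ |
| add | accumulator $c+\xi$ | $\top$ |
| test$_\eta$, for $\eta\in\{0,1\}$ | $\top$ if $c=\eta$, otherwise accumulator $0$ | $\top$ |
| end | not allowed | accumulator $0$ |

The program is as follows, with all unspecified instructions equal to skip.

- The first and last rounds contain only skips.
- The second round begins with test$_0$, test$_0$, end. This leads from any state to accumulator $0$.
- For each literal $\varphi_i=\eta$ of a clause, one round adds a set of bits whose sum is $\varphi_i$, and the next round begins with test$_\eta$.
- After the last literal of a clause, one further round begins with end.

On a trajectory $s$, this program runs to completion exactly when $(\varphi_1(s),\dots,\varphi_b(s))$ satisfies every clause. Each clause takes $2b+1$ rounds.

*The network.* A value of a hidden variable consists of its digits, two *registers* numbered $0$ and $1$ that each hold a controller state, a *clock* modulo $\Pi$, and an *alarm* bit. This uses $4^a\cdot25\cdot\Pi\cdot2\le q$ values. The remaining values never occur.

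A stochastic variable chooses its digits, registers and clock uniformly. A deterministic variable computes its digits by Theorem 6(a) and copies the registers of its guide. Its clock is the guide's clock plus the delay of the arc. In frame $0$, clocks and alarms are zero, and digits and registers are uniform.

Let $I_j$ be the interval of frames from $j\Delta-3n$ to $j\Delta+4n-1$. We impose four conditions on a scope $e_t$.

1. Its linear equations hold.
2. The clock of each member equals the frame of that member modulo $\Pi$.
3. If $e_t$ lies within $I_j$, its members agree in register $j\bmod2$.
4. If $t=j\Delta$ and $e_t$ is the family of the variable read at step $j$, then register $j\bmod2$ of that variable is either $\top$ or has the correct read bit.

These conditions depend on $t$ only modulo $\Pi$. Each scope infers $t\bmod\Pi$ from the clock of one fixed member and checks the conditions for that time. The check is thus the same function in every frame. A hidden variable sets its alarm exactly when a parent has its alarm set or its own family fails the check.

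The six observed values are the five instructions and a value $\bot$. Each *permitted* instruction has probability $1/5$, and $\bot$ has the remaining probability. If a parent has its alarm set or the scope fails its check, no instruction is permitted.

Otherwise all instructions are permitted, with one exception. Fix an observed variable $y$ and a parent $u$ of $y$. At inferred time $j\Delta+2n+1$, the variable $y$ permits only the instructions that lead from register $j\bmod2$ of $u$ to its other register. The evidence gives $y$ the $j$th instruction of the program in frame $j\Delta+2n+1$. Every other observation is skip.

*Satisfiable clauses give positive probability.* Take the digits from a trajectory that satisfies the clauses, and set all clocks correctly. Let $(\gamma_j)$ be a run of the controller on this trajectory, continued by skips. Call a hidden variable a *root* if it is stochastic or lies in frame $0$.

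For each root in frames $(j-1)\Delta,\dots,(j+1)\Delta-1$, put $\gamma_j$ in register $j\bmod2$. These ranges are disjoint for steps of the same parity. Following guides from a variable in $I_j$ leads to a root in this range, so that variable also holds $\gamma_j$. All four conditions hold, no alarm is set, and every observation is permitted.

*Positive probability gives satisfiable clauses.* Take an assignment of positive probability that agrees with the evidence. Every hidden variable has an observed descendant fewer than $n$ frames later, and alarms pass to descendants. Hence all scopes belonging to frames $1,\dots,T-n$ pass their checks.

By Lemma 11, every hidden variable in frames $1,\dots,T-2n$ is joined to frame $0$ through these scopes; we stop the chain when it first reaches that frame. The check of condition 2 forces the difference between clock and frame to be constant along the chain. All these clocks are therefore correct, and the four conditions hold with the true time through frame $T-2n$.

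By Theorem 6(d), the digits in frames $N,\dots,T-2n-N$ come from a single trajectory $s$. Since $\Pi\ge N+6n$, the first and last rounds cover these margins.

Consider a step $j$ outside those two rounds, or the first step of the last round. By condition 3 and Lemma 11, all hidden variables in frames $j\Delta-2n,\dots,j\Delta+3n-1$ have a common value $\gamma_j$ in register $j\bmod2$. This range contains the variable read at step $j$. Since $n\ge2$, it also contains the copies of $u$ used for instructions $j-1$ and $j$. The sequence $(\gamma_j)$ is thus a complete run of the program on $s$, and the clauses are satisfied.

Finally, the model has $q^{O(1)}$ entries, each easily computed. The spaces in the proof of Theorem 6(d) represent $\mathcal S$ and its shift within $\mathbb F_4^N$. The add instructions can then be found by Gaussian elimination in dimension $O(\log q)$. $\square$

*Proof of Theorem 10.* (a) Let $X,Y\subseteq\{0,1\}^b$. For each $x\in\{0,1\}^b$ in turn, the first party writes a tautology if $x\in X$, and otherwise the clause falsified only by $x$. The second party then does the same for $Y$. The clauses are satisfiable exactly when $X\cap Y\neq\emptyset$. By Theorem 9, each party can produce its own part of the evidence. Theorem 2 now gives the bound $\Omega(2^b/p)$.

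(b) Suppose such an algorithm exists, where we may assume $\epsilon<1$. Choose $c\ge k$ so that building and preprocessing the model of Theorem 9 takes time $O(q^c)$. Given a $j$-CNF formula on $\nu$ variables, put $q=2^{\lfloor\nu/(2c)\rfloor}$. For large $\nu$ we have $j\le b\le\nu/2$.

Build and preprocess the model once. For each assignment to $\nu-b$ of the variables, simplify the formula. Unless it has become trivially true or false, pad its clauses by repeating literals and test it by Theorem 9. Each test has $T=\nu^{O(1)}$. The total time is

$$O(2^{\nu/2})+2^{\nu-b}q^{k-\epsilon}\nu^{O(1)}\;\le\;2^{(1-\epsilon/(2c))\nu}\,\nu^{O(1)}.$$

The saving $\epsilon/(2c)$ does not depend on $j$, which contradicts SETH.

(c) Index $\alpha_t$ by the free variables of $Z_t$. Step 2 of Algorithm 1 then multiplies by a $\beta\times\beta$ matrix, step 1 supplies an initial vector, and step 3 takes an inner product with a final vector. Each of these objects depends on only $O(n)$ frames of evidence, so it has a constant number of possible values. Compute all of them in advance, along with the likelihoods for $T<4n$. Each frame then costs $O(\beta^2)$ operations. $\square$
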